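# Identification of additive autoregressive models under slow mixing, with few or many knots

Claude

*Autonomous unpublished manuscript*

**Summary.** We study lag and variable selection by additive splines and the Bayes information criterion for stationary, strongly mixing data. The number of candidate variables is fixed, the design density is bounded away from 0 and ∞ on a compact box, and the knots are quasi-uniform. The consistency theorem of Huang and Yang (2004) requires undersmoothing, and a mixing rate that increases with the growth rate of the number $J_n$ of knots. We show that one mixing condition serves for all $J_n\to\infty$ with $J_n\log(n)/n\to0$. With $\nu>2$ moments, $\alpha(k)=O(k^{-\nu/(\nu-2)})$ is enough, and this exponent cannot be reduced for any polynomial growth rate of $J_n$. Under this condition the criterion is consistent if an explicit non-random ratio has upper limit below 1, and inconsistent if the upper limit exceeds 1. The ratio is bounded in terms of the product of two approximation errors. For twice continuously differentiable components and design density, about $n^{1/9}$ knots suffice in place of $n^{1/5}$, and for linear splines the exponent $1/9$ is exact.

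*Keywords*: Additive model; Bayes information criterion; Lag selection; Non-linear time series; Splines; Strong mixing

## 1. Introduction

An additive autoregression lets each lag act non-linearly while keeping every unknown function univariate. Huang and Yang (2004) proposed choosing its lags by fitting polynomial splines and minimizing the Bayes information criterion (BIC). They proved that the rule is consistent in a general stochastic regression model with $J_n\asymp n^\gamma$ knots, $0<\gamma<1$. Besides a design density bounded above and below and a bounded conditional moment of order $\nu>2$, their theorem requires

$$\alpha(k)=O\big(k^{-(5/2)\gamma/(1-\gamma)}\big),\qquad \alpha(k)=O\big(k^{-2\nu/(\nu-2)}\big),\qquad \rho_{n,\infty}^2=O(J_n/n). \tag{1}$$

Here $\alpha(k)$ is the strong mixing coefficient and $\rho_{n,\infty}$ is the error of best uniform spline approximation to the regression function. The first exponent tends to ∞ as $\gamma\to1$. The last condition leads to $\gamma\ge1/5$ for components with two bounded derivatives.

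Restrictions of both kinds recur in later work. Xue and Yang (2006) extended the BIC to additive coefficient models under geometric mixing. Chen and Christensen (2015) obtained the equivalence of empirical and theoretical norms on spline spaces, on which such proofs rest, when $J_n\log(J_n)=o(n^{a/(1+a)})$ and the $\beta$-mixing coefficients are $O(k^{-a})$. For independent data, additive variable selection has been studied by Xue (2009), Huang *et al.* (2010), Lian (2011) and Wahl (2014b). The last three papers allow a diverging number of candidates, which we do not consider. Lian's theorem for the BIC assumes that the squared approximation error is negligible relative to the penalty. Mendes (2026) treated nested parametric families with martingale difference errors that have exponential moments.

In this paper we improve the theorem of Huang and Yang (2004), for the same selection rule, in three respects.

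First, we remove the first condition in (1), halve the exponent in the second and require only an unconditional moment. The result covers every $J_n\to\infty$ for which the BIC penalty tends to 0. The errors need not be martingale differences. We know of no earlier consistency theorem for this rule that covers all $\gamma$ near 1 under a fixed polynomial mixing rate.

Second, we replace the last condition in (1) by one that is necessary and sufficient, apart from a boundary case. Suppose that the components have smoothness $r$, the design density has smoothness $\beta$ and the splines have sufficiently high degree. Then $\gamma\ge1/(2r+2\beta+1)$ suffices.

Third, we show by examples that neither the mixing exponent nor this lower bound on $\gamma$ can be improved.

The main obstacle is that norm equivalence is false in part of our range. We instead discard a small non-random part of the design space, prove a one-sided norm inequality on the rest, and allow the discarded observations to be fitted perfectly. The discarded set is found by a minimax argument of Grothendieck–Pietsch type, in the spirit of the treatment of sparse random graphs by Le *et al.* (2017). The norm inequality adapts the argument of Ahlswede and Winter (2002), in the normalized form used for matrix multiplicative weights (Tsuda *et al.*, 2005). That a bias can enter as a product of two approximation errors is known in estimation problems (Donald and Newey, 1994; Wahl, 2014a).

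Sections 2–4 describe the model, the estimator and the selection rule. Section 5 contains the consistency results and Section 6 shows in what sense they are sharp. Appendix A contains the proofs.

## 2. The model

Let $(X_t,Y_t)$, $t\in\mathbb Z$, be strictly stationary, with $X_t=(X_{t1},\dots,X_{td})\in\mathbb R^d$ and $d$ fixed. The coordinates of $X_t$ may be lags of the response or exogenous variables.

As in Huang and Yang (2004), only observations with $X_t$ in a compact box $\mathcal C$ are used. We rescale so that $\mathcal C=[0,1]^d$, set the response to 0 when $X_t\notin\mathcal C$, and extend every function on $\mathcal C$ by 0. Write $(X,Y)=(X_0,Y_0)$ and $P(D)=P(X\in D)$. Put $\langle Z,Z'\rangle=E(ZZ')$ and $\|Z\|^2=E(Z^2)$, and identify a function $f$ with the variable $f(X)$.

Assume that $\|Y\|<\infty$ and that $X$ has a density $p$ on $\mathcal C$ which is bounded away from 0 and ∞. For $s\subset\{1,\dots,d\}$, let $\mathbb H_s$ consist of the functions $f=c+\sum_{i\in s}f_i(x_i)$ on $\mathcal C$ with square integrable components. If $\int_0^1f_i=0$ for each $i$, the terms are orthogonal under Lebesgue measure, so

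$$\|f\|^2\asymp c^2+\sum_{i\in s}\|f_i\|^2. \tag{2}$$

Here and below, $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds with constants that are free of $n$ and of the functions concerned. By (2), each $\mathbb H_s$ is closed and the representation is unique.

Let $\mu$ be the orthogonal projection of $Y$ on $\mathbb H_{\{1,\dots,d\}}$, and let $\sigma^2=\|Y-\mu\|^2$. If the regression function is additive, it equals $\mu$ on $\mathcal C$. Our results do not require it to be additive.

*Definition 1.* The set $s_0$ of significant variables consists of those $i$ for which the $i$th component of $\mu$ is not constant almost everywhere on $[0,1]$.

Thus $\mu\in\mathbb H_s$ if and only if $s\supset s_0$.

## 3. Additive spline estimation

Let $\mathbb G_i$ be the space of splines in $x_i$ of fixed degree $q_i\ge0$, with non-random simple knots. The knots divide $[0,1]$ into intervals, which we call *cells*. We assume throughout that all cell lengths are $\asymp1/J_n$, uniformly over the cells.

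Let $\mathbb G_s$ be spanned by the constants and the $\mathbb G_i$, $i\in s$, and let $N_s$ be its dimension. For functions of $(X,Y)$ write $\langle Z,Z'\rangle_n=n^{-1}\sum_{t=1}^nZ_tZ'_t$ and $\|Z\|_n^2=\langle Z,Z\rangle_n$. The least squares fit in $\mathbb G_s$ has mean-squared error

$$\mathrm{MSE}_s=\min_{g\in\mathbb G_s}\|Y-g\|_n^2 .$$

This is well defined even when the design matrix is singular. The population counterpart of the fit is $g_s=\Pi_sY=\Pi_s\mu$, where $\Pi_s$ is the orthogonal projection on $\mathbb G_s$ under $\langle\cdot,\cdot\rangle$. We put $\rho_n=\|\mu-g_{s_0}\|$.

## 4. Selection of significant variables

The rule of Huang and Yang (2004) selects a set $\hat s$ that minimizes

$$\mathrm{BIC}_s=\log(\mathrm{MSE}_s)+\frac{N_s}{n}\log(n).$$

The penalty for one additional variable is of order $\lambda_n=J_n\log(n)/n$.

An irrelevant variable can improve even the population fit, because it may compensate for part of the error in approximating the relevant components. For $s\supsetneq s_0$ this improvement is

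$$\Delta_s=\|Y-g_{s_0}\|^2-\|Y-g_s\|^2=\|\Pi_s(\mu-g_{s_0})\|^2\le\rho_n^2. \tag{3}$$

We compare it with the penalty through the non-random ratio

$$R_n=\max_{s\supsetneq s_0}\frac{n\,\Delta_s}{\sigma^2(N_s-N_{s_0})\log(n)},$$

with $R_n=0$ if every variable is significant.

## 5. Consistency of the variable selection rule

Let $\alpha(k)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over events $A$ determined by the observations at times $t\le0$ and events $B$ determined by those at times $t\ge k$. For a random variable $Z$ define

$$Q_Z(v)=\inf\{y\ge0:P(|Z|>y)\le v\},\qquad T_Z(u)=\int_0^uQ_Z^2(v)\,dv .$$

Write $T=T_Y$ and $\bar\alpha(k)=k^{-1}\sum_{j\ge k}\alpha(j)$. Our assumptions are as follows.

(a) The density $p$ is bounded away from 0 and ∞ on $\mathcal C$, $E(Y^2)<\infty$ and $\sigma^2>0$.

(b) $\sum_k\alpha(k)<\infty$ and $k\,T\{\bar\alpha(k)\}\to0$ as $k\to\infty$.

(c) $J_n\to\infty$ and $\lambda_n\to0$.

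Assumption (b) does not involve the knots. Conditions of this form come from the central limit theory of Doukhan *et al.* (1994) and Merlevède and Peligrad (2000).

*Lemma 1.* Under assumption (a), each of the following implies assumption (b):

(i) $E|Y|^\nu<\infty$ and $\alpha(k)=O(k^{-\nu/(\nu-2)})$ for some $\nu>2$;

(ii) $\sum_kT\{\alpha(k)\}<\infty$;

(iii) $Y$ is bounded and $\sum_k\alpha(k)<\infty$;

(iv) $E(Y^2\log^+|Y|)<\infty$ and $\alpha(k)$ decays geometrically.

The main result is the following.

*Theorem 1.* Let assumptions (a)–(c) hold. Then $P(\hat s\supset s_0)\to1$, and for every $s\supsetneq s_0$

$$\mathrm{BIC}_s-\mathrm{BIC}_{s_0}=\frac{N_s-N_{s_0}}{n}\log(n)-\frac{\Delta_s}{\sigma^2}+o_P(\lambda_n+\Delta_s). \tag{4}$$

Consequently,

(i) if $\limsup R_n<1$, then $P(\hat s=s_0)\to1$;

(ii) along any subsequence on which $\liminf R_n>1$, $P(\hat s=s_0)\to0$.

Theorem 1 contains theorem 1 of Huang and Yang (2004). As in their proof, significance is judged on $\mathcal C$ and the error variance is positive. Their assumptions imply condition (i) of lemma 1, and by (1) and (3) they give $R_n=O\{1/\log(n)\}$.

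The bound $\Delta_s\le\rho_n^2$ in (3) can always be improved. For $r=k+\theta$, with $k\ge0$ an integer and $0<\theta\le1$, call a function *$r$-smooth* if its derivatives of order $k$ exist and are Hölder continuous with exponent $\theta$. Being 0-smooth imposes no restriction. Let $q=\min_iq_i$.

*Theorem 2.* Let assumption (a) hold and $J_n\to\infty$. There are numbers $\kappa_n\to0$, depending only on $p$ and the spline spaces, such that

$$\Delta_s\lesssim\kappa_n^2\rho_n^2\qquad\text{for all }s\supsetneq s_0 .$$

If $p$ is $\beta$-smooth on $\mathcal C$ and the components of $\mu$ are $r$-smooth, with $0\le r,\beta\le q+1$, then $\Delta_s\lesssim J_n^{-2r-2\beta}$. If in addition assumption (b) holds and $J_n\asymp n^\gamma$ with

$$\frac1{2r+2\beta+1}\le\gamma<1, \tag{5}$$

then $P(\hat s=s_0)\to1$.

In an autoregression with a smooth innovation density, the design density inherits the smoothness of the components.

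*Corollary 1.* Let $Z_t=\sum_{i=1}^dm_i(Z_{t-i})+\xi_t$ be stationary, and regress $Z_t$ on $X_t=(Z_{t-1},\dots,Z_{t-d})$ over $\mathcal C=[0,1]^d$. Let $r$ be an integer with $1\le r\le q+1$, and let each $m_i$ be $r$-smooth on $[0,1]$. Suppose that $\xi_t$ is independent of the past, has mean 0 and finite variance, and has a positive bounded density with $r$ bounded derivatives. If assumption (b) holds and $J_n\asymp n^\gamma$ with $1/(4r+1)\le\gamma<1$, then $P(\hat s=s_0)\to1$.

For $r=2$ the range is $1/9\le\gamma<1$. For $r=4$ and cubic splines it is $1/17\le\gamma<1$.

## 6. Sharpness of the conditions

We begin with the mixing condition.

*Theorem 3.* Let $a\ge1$, $0<\gamma<1$ and $d=1$, and fix spline spaces with $J_n\asymp n^\gamma$. There is a stationary process satisfying assumption (a), with $Y_t$ independent of $X_t$, $s_0=\emptyset$ and $R_n=0$, such that

$$\alpha(k)=O(k^{-a}),\qquad Q_Y(u)=O\big(u^{-(a-1)/(2a)}\big),\qquad P(\hat s=s_0)\to0 .$$

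For $a>1$ this process has $k\,T\{\bar\alpha(k)\}=O(1)$, so convergence to 0 in assumption (b) cannot be replaced by boundedness. It has $E|Y|^\nu<\infty$ whenever $a<\nu/(\nu-2)$, so the exponent in lemma 1, part (i), is the best possible for every $\gamma$. For $a=1$ the response is bounded, so summability in part (iii) cannot be replaced by $\alpha(k)=O(1/k)$. These are statements about classes of processes; an individual process may violate (b) and still permit consistent selection.

We turn to the number of knots.

*Theorem 4.* Let $d=2$, and fix spline spaces of common degree $q\ge1$ with $J_n\asymp n^\gamma$, $0<\gamma<1$.

(i) Let $r,\beta>0$ and $\gamma<1/(2r+2\beta+1)$. There are bounded, independent and identically distributed observations satisfying assumption (a), with an $r$-smooth additive regression function and $\beta$-smooth $p$, for which $\liminf P(\hat s=s_0)=0$.

(ii) There is a geometrically mixing stationary Markov chain $Z_t$ on $[0,1]$, depending only on $q$ and having a positive polynomial transition density, with the following property. In the regression of $Z_t$ on $(Z_{t-1},Z_{t-2})$, $P(\hat s=s_0)$ tends to 1 if $\gamma\ge1/(4q+5)$ and to 0 otherwise.

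Thus the lower bound in (5) is exact, and for linear splines a single autoregression exhibits the threshold $1/9$. The errors of that autoregression are not independent of its past, so we do not claim sharpness within the narrower class of corollary 1.

The requirement $\lambda_n\to0$ cannot be dropped either. Take $d=1$, independent data with standard normal errors, and $J_n=o(n)$. Given the design, $n\,\mathrm{MSE}_{\{1\}}$ is non-central $\chi^2$ with at least $n-N_{\{1\}}$ degrees of freedom. Hence $\log(\mathrm{MSE}_\emptyset/\mathrm{MSE}_{\{1\}})\le\log\{1+\mathrm{var}(\mu)\}+o_P(1)$. If $\limsup\lambda_n>0$, a sufficiently weak fixed signal is missed along a subsequence.

## Appendix A: Proofs

We write $J=J_n$, $|\cdot|$ for the Euclidean norm or the length of an interval, and $\mathrm{Id}$ for the identity. We use the following standard facts.

*Quantile integrals.* The function $T_Z$ is continuous, non-decreasing and concave, and $T_Z(0)=0$. Hence it is subadditive and $T_Z(cu)\le cT_Z(u)$ for $c\ge1$. Also

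$$E(Z^21_A)\le T_Z\{P(A)\},\qquad T_Z(u)\le\min(\|Z\|^2,u\|Z\|_\infty^2),\qquad T_{Z+Z'}\le4(T_Z+T_{Z'}).$$

*Covariance inequality* (Merlevède *et al.* (1997), lemma 2). Let $U$ and $V$ be square integrable random elements of a separable Hilbert space, and let $\alpha$ be the strong mixing coefficient between $\sigma(U)$ and $\sigma(V)$. Then, with an absolute constant $C_0$,

$$|E(U\cdot V)-E(U)\cdot E(V)|\le C_0\int_0^\alpha Q_{|U|}(v)\,Q_{|V|}(v)\,dv. \tag{6}$$

For a vector $F_t=F(X_t,Y_t)$ of any dimension, it follows that

$$V_b(F):=\frac1bE\Big|\sum_{t=1}^b\{F_t-E(F_t)\}\Big|^2\le E|F|^2+2C_0\sum_{k=1}^bT_{|F|}\{\alpha(k)\}. \tag{7}$$

*Splines* (de Boor (1978), chapters IX–XII). The $B$-splines $B_j$ of $\mathbb G_i$ are non-negative and sum to 1. Each is supported on at most $q_i+1$ adjacent cells, and at most $q_i+1$ are non-zero on any cell. An $r$-smooth function with $0<r\le q_i+1$ can be approximated uniformly from $\mathbb G_i$ with error $\lesssim J^{-r}$ times its Hölder norm. Every square integrable function of $x_i$ can be approximated in $\|\cdot\|$ as $J\to\infty$.

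The supremum over a box of a squared polynomial of bounded degree is at most a constant times its average over the box. We call this the *inverse inequality*. With the de Boor–Fix formula for $B$-spline coefficients it gives, for $g=\sum_j\theta_jB_j$,

$$\theta_j^2\lesssim J\int_Ig^2\qquad\text{whenever }B_j\text{ is non-zero on the cell }I. \tag{8}$$

With (2) it gives

$$\|g\|_\infty^2\lesssim J\|g\|^2,\qquad g\in\mathbb G_s. \tag{9}$$

Finally, write $\Pi_i=\Pi_{\{i\}}$ and let $\Gamma_i$ be the orthogonal projection on $\mathbb H_{\{i\}}$. Let $p_i$ and $p_{ik}$ be the marginals of $p1_{\mathcal C}$. For $f\in\mathbb H_{\{k\}}$ with $k\ne i$,

$$(\Gamma_if)(x_i)=\int_0^1f(x_k)\frac{p_{ik}(x_i,x_k)}{p_i(x_i)}\,dx_k, \tag{10}$$

and the kernel is bounded by assumption (a).

### A.1. Proof of lemma 1

Under (i), $\bar\alpha(k)=O(k^{-\nu/(\nu-2)})$. Hölder's inequality gives $T(u)\le(\int_0^uQ_Y^\nu)^{2/\nu}u^{1-2/\nu}=o(u^{1-2/\nu})$, and (b) follows.

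Under (ii), $\sum_k\alpha(k)<\infty$ because $T(u)\ge uE(Y^2)$ on $[0,1]$. By monotonicity, $\bar\alpha(k)\le\sum_{j\ge1}\alpha(jk)$. Hence

$$k\,T\{\bar\alpha(k)\}\le k\sum_{j\ge1}T\{\alpha(jk)\}\le2\sum_{i>k/2}T\{\alpha(i)\}\to0 .$$

Condition (iii) clearly implies (ii). Under (iv), $\sum_kT\{\alpha(k)\}\lesssim\int_0^1\{1+\log(1/u)\}Q_Y^2(u)\,du$. This integral is finite, as is seen by separating the cases $Q_Y(u)\le u^{-1/4}$ and $Q_Y(u)>u^{-1/4}$. ∎

### A.2. Lemmas for theorem 1

Assumptions (a)–(c) are in force in Sections A.2 and A.3. Let $e_s=Y-g_s$, which is orthogonal to $\mathbb G_s$.

*Lemma 2.* $T_{e_s}(u)\lesssim T(u)$, uniformly in $u$.

*Proof.* We first show that $\|\Pi_sZ\|_\infty\lesssim\|Z\|_\infty$ for every bounded variable $Z$.

For $s=\{i\}$, the matrix $(J\langle B_j,B_k\rangle)$ is banded, and by (8) and the local supports its eigenvalues are bounded away from 0 and ∞. The entries of the inverse of such a matrix decay geometrically away from the diagonal, with constants depending only on the bandwidth and the eigenvalue bounds (Demko *et al.*, 1984). Since $|J\langle Z,B_j\rangle|\lesssim\|Z\|_\infty$, the coefficients of $\Pi_iZ$ are $\lesssim\|Z\|_\infty$, as required.

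For general $s$ write $\Pi_sZ=c+\sum_{k\in s}f_k$ as in (2), so that $|c|+\sum_k\|f_k\|\lesssim\|Z\|$. Applying $\Pi_i$, $i\in s$, gives

$$f_i=\Pi_iZ-c-\sum_{k\ne i}\Pi_i\Gamma_if_k .$$

By (10), $\|\Gamma_if_k\|_\infty\lesssim\|f_k\|$, and the claim follows.

Now put $y=Q_Y(u)$, $Y'=Y1(|Y|>y)$ and $Y''=Y-Y'$. Then

$$T_{e_s}(u)\le4\|Y'-\Pi_sY'\|^2+4u\|Y''-\Pi_sY''\|_\infty^2\lesssim\|Y'\|^2+uy^2\le2T(u).\qquad∎$$

Since $\alpha(k)\le\bar\alpha(\lfloor k/2\rfloor)$ for $k\ge2$, assumption (b) gives $T\{\alpha(k)\}=o(1/k)$, and so $\sum_{k\le n}T\{\alpha(k)\}=o\{\log(n)\}$. Let $Z$ be a function of $(X,Y)$ and $\psi$ a vector of functions of $X$, both possibly depending on $n$. By (7),

$$n^{-1}V_n(Z\psi)=o(\lambda_n)\qquad\text{if }T_Z\lesssim T\text{ and }\sup_x|\psi(x)|^2\lesssim J. \tag{11}$$

From now on a *box* is a product of $d$ cells. Let $\mathbb V$ be the space of functions that are polynomials of degree at most $2\max_iq_i$ on each box. The next lemma confines the effect of long-range dependence to a set of small probability.

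*Lemma 3.* For all integers $b,m\ge1$ there is a union of boxes $D_1$, with $P(\mathcal C\setminus D_1)\le\bar\alpha(m)$, such that

$$V_b(F)\le2C_1m\,E|F|^2$$

for every vector $F$ whose components belong to $\mathbb V$ and vanish outside $D_1$. The constant $C_1$ is free of $n$, $b$, $m$ and the dimension of $F$.

*Proof.* Let $F$ have components in $\mathbb V$. In (7), bound $T_{|F|}\{\alpha(k)\}$ by $E|F|^2$ for $k<m$ and by $\alpha(k)\sup|F|^2$ for $k\ge m$. Applying the inverse inequality to each component, we obtain

$$V_b(F)\le C_1m\Big\{E|F|^2+\bar\alpha(m)\max_\omega\frac{E(|F|^21_\omega)}{P(\omega)}\Big\},$$

where $\omega$ ranges over the boxes. For a probability vector $\pi=(\pi_\omega)$ put

$$L(F,\pi)=V_b(F)-C_1m\sum_\omega\Big\{1+\frac{\bar\alpha(m)\pi_\omega}{P(\omega)}\Big\}E(|F|^21_\omega).$$

We have shown that $\min_\pi L(F,\pi)\le0$ for every $F$.

Fix a basis of $\mathbb V$, and let $\theta_1,\theta_2,\dots$ be the coefficient vectors of the components of $F$. Then $L$ depends on $F$ only through $S=\sum_l\theta_l\theta_l^{\mathsf T}$. It is linear in $S$ and affine in $\pi$, and every positive semidefinite $S$ arises from some $F$. Apply the minimax theorem on the simplex and the compact convex set of positive semidefinite matrices of trace 1. It yields one $\pi$ with $L(F,\pi)\le0$ for all $F$.

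Let $D_1$ be the union of the boxes with $\bar\alpha(m)\pi_\omega\le P(\omega)$. The other boxes have total probability at most $\bar\alpha(m)$, and on $D_1$ the weights in braces are at most 2. ∎

An additive function could be small on $D_1$ because its components cancel there. A second trimming prevents this.

*Lemma 4.* There are constants $\delta_0,C>0$, free of $n$, with the following property. Every union of boxes $D_1$ with $\delta=P(\mathcal C\setminus D_1)\le\delta_0$ contains a union of boxes $D$ such that $P(\mathcal C\setminus D)\le C\delta$ and, for every $s$ and $g\in\mathbb G_s$, some $\tilde g\in\mathbb G_s$ satisfies

$$\tilde g=g\ \text{ on }D,\qquad\|\tilde g\|\le C\|g1_D\| .$$

*Proof.* Let $\Omega=\mathcal C\setminus D_1$, so that $\mathrm{vol}(\Omega)\lesssim\delta$. Let $\eta>0$ be a constant to be chosen. Call a cell $I$ of the $i$th axis *good* if $\mathrm{vol}(\Omega\cap\{x_i\in I\})\le\eta|I|$, and let $U_i$ be the union of the good cells. The other cells have total length at most $\mathrm{vol}(\Omega)/\eta$.

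Put $U=\prod_iU_i$ and $D=U\setminus\Omega$. Then $\mathrm{vol}(\mathcal C\setminus D)\le(1+d/\eta)\mathrm{vol}(\Omega)$, and $\mathrm{vol}(U)\ge1/2$ if $\delta_0$ is small relative to $\eta$.

Write $g=c+\sum_{i\in s}f_i$ with $f_i\in\mathbb G_i$ and $\int_{U_i}f_i=0$, and put $S=c^2+\sum_i\int_{U_i}f_i^2$. The terms of $g$ are orthogonal on the product set $U$, so $\int_Ug^2\ge S/2$. By the inverse inequality,

$$\int_{U\cap\Omega}g^2\le(d+1)\Big\{c^2\mathrm{vol}(\Omega)+\sum_{i\in s}\sum_{I\subset U_i}\eta|I|\sup_If_i^2\Big\}\le C'\{\mathrm{vol}(\Omega)+\eta\}S,$$

where $C'$ does not depend on $\eta$. Choose $\eta$, and then $\delta_0$, so that the right-hand side is at most $S/4$. Then $S\le4\int_Dg^2\lesssim\|g1_D\|^2$.

Obtain $\tilde f_i$ from $f_i$ by deleting from its expansion the $B$-splines that vanish on $U_i$. Then $\tilde f_i=f_i$ on $U_i$. Each remaining coefficient is bounded through (8) on a good cell, and each cell is used at most $q_i+1$ times. Hence $\int_0^1\tilde f_i^2\lesssim\int_{U_i}f_i^2$, and $\tilde g=c+\sum_i\tilde f_i$ has the required properties. ∎

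*Lemma 5.* Let $A_1,\dots,A_K$ be random positive semidefinite $N\times N$ matrices. Suppose that $E|(A_k-\mathrm{Id})v|^2\le\epsilon^2$ for all $k$ and all unit vectors $v$. Suppose also that the strong mixing coefficient between $\sigma(A_1,\dots,A_{k-1})$ and $\sigma(A_k)$ is at most $\alpha$ for each $k$. Then

$$P\Big\{\lambda_{\min}\Big(\frac1K\sum_kA_k\Big)<\frac12\Big\}\le6(\epsilon+C_0\alpha\sqrt N)+\frac{2\log(N)}K .$$

*Proof.* Obtain $A_k'$ from $A_k$ by replacing each eigenvalue $x$ by $\min(x,1)$. Define

$$z_k=\mathrm{tr}\exp\Big(-\sum_{j\le k}A_j'\Big),\qquad W_k=z_k^{-1}\exp\Big(-\sum_{j\le k}A_j'\Big),$$

so that $z_0=N$. The Golden–Thompson inequality states that $\mathrm{tr}\,e^{A+B}\le\mathrm{tr}(e^Ae^B)$ for symmetric $A$ and $B$. It gives $z_k/z_{k-1}\le\mathrm{tr}(W_{k-1}e^{-A_k'})$.

Since $e^{-\min(x,1)}\le e^{-1}+|x-1|$ for $x\ge0$, the largest eigenvalue of $E(e^{-A_k'})$ is at most $e^{-1}+\epsilon$. The matrix $W_{k-1}$ is positive semidefinite with trace 1, so its Frobenius norm is at most 1. That of $e^{-A_k'}$ is at most $\sqrt N$. Inequality (6), with the Frobenius inner product, therefore gives

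$$E(z_k/z_{k-1})\le e^{-1}+\tau,\qquad\tau=\epsilon+C_0\alpha\sqrt N .$$

By Jensen's inequality, $E\{\log(z_K)\}\le\log(N)-K(1-e\tau)$.

Let $\zeta=\lambda_{\min}(K^{-1}\sum_kA_k')$. Then $\zeta\le1$ and $K\zeta\ge-\log(z_K)$, so $E(1-\zeta)\le e\tau+\log(N)/K$. Since each $A_k-A_k'$ is positive semidefinite, Markov's inequality for $1-\zeta$ completes the proof. ∎

*Lemma 6.* For every $s$, $\mathrm{MSE}_s=\|e_s\|_n^2+o_P(\lambda_n)$.

*Proof.* Fix $\epsilon\in(0,1)$ and put

$$K=\lceil\epsilon^{-1}\log(n)\rceil,\qquad b=\lfloor n/(2K)\rfloor,\qquad m=\lfloor\epsilon^2b/(C_2J)\rfloor,$$

where the constant $C_2$ is specified below. For fixed $\epsilon$ we have $m\asymp1/\lambda_n\to\infty$. For large $n$, lemmas 3 and 4 provide non-random sets $D\subset D_1$. By lemma 2 and assumption (b),

$$\|e_s1_{\mathcal C\setminus D}\|^2\lesssim T\{\bar\alpha(m)\}=o(1/m)=o(\lambda_n). \tag{12}$$

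Let the vector $\phi$ list an orthonormal basis of $\{g1_D:g\in\mathbb G_s\}$. Its dimension is $N\le N_s$. By lemma 4 and (9), for $x\in D$,

$$|\phi(x)|^2=\sup\{g(x)^2:g\in\mathbb G_s,\ \|g1_D\|\le1\}\lesssim J .$$

*The design on $D$.* For $k\le K$, let $A_k$ be the average of $\phi(X_t)\phi(X_t)^{\mathsf T}$ over $2(k-1)b<t\le(2k-1)b$. For a unit vector $v$, lemma 3 applies to $F=\phi\,\phi^{\mathsf T}v$, which has $E(F)=v$ and $E|F|^2\lesssim J$. Hence, for a constant $C_2$ that is free of $n$, $b$, $m$ and $\epsilon$,

$$E|(A_k-\mathrm{Id})v|^2=V_b(F)/b\le C_2mJ/b\le\epsilon^2 .$$

Summability and monotonicity give $\alpha(b)=o(1/b)$, so $\alpha(b)\sqrt N\to0$. Also $\log(N)/K\le\epsilon$ and $bK\ge n/4$ for large $n$. By lemma 5, outside an event of probability at most $8\epsilon+o(1)$,

$$\lambda_{\min}\Big\{\frac1n\sum_{t=1}^n\phi(X_t)\phi(X_t)^{\mathsf T}\Big\}\ge\frac18. \tag{13}$$

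*The fit.* We have

$$0\le\|e_s\|_n^2-\mathrm{MSE}_s=\max_{g\in\mathbb G_s}\big(2\langle e_s,g\rangle_n-\|g\|_n^2\big).$$

For observations outside $D$ use $2eg-g^2\le e^2$, and for those in $D$ use (13). When (13) holds, the maximum is therefore at most

$$\|e_s1_{\mathcal C\setminus D}\|_n^2+8\Big|\frac1n\sum_{t=1}^ne_{s,t}\,\phi(X_t)\Big|^2. \tag{14}$$

The expectation of (14) is $\|e_s1_{\mathcal C\setminus D}\|^2+8n^{-1}V_n(e_s\phi)+8|E(e_s\phi)|^2$. The first two terms are $o(\lambda_n)$ by (12) and (11).

For the third, take $g\in\mathbb G_s$ with $\|g1_D\|\le1$, and let $\tilde g$ be as in lemma 4. Since $e_s$ is orthogonal to $\tilde g$,

$$|\langle e_s,g1_D\rangle|=|\langle e_s,\tilde g1_{\mathcal C\setminus D}\rangle|\le C\|e_s1_{\mathcal C\setminus D}\| .$$

The supremum of the left-hand side over such $g$ is $|E(e_s\phi)|$, so the third term is also $o(\lambda_n)$.

Thus $\limsup P(\|e_s\|_n^2-\mathrm{MSE}_s>\eta\lambda_n)\le8\epsilon$ for every $\eta>0$. Let $\epsilon\to0$. ∎

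### A.3. Proof of theorem 1

Let $\mu_s$ be the projection of $Y$ on $\mathbb H_s$. Then $g_s=\Pi_s\mu_s$, so $E\|g_s-\mu_s\|_n^2=\|g_s-\mu_s\|^2\to0$. Strong mixing implies ergodicity. The ergodic theorem for $\|Y-\mu_s\|_n^2$ and lemma 6 now give

$$\mathrm{MSE}_s\to\sigma^2+\|\mu-\mu_s\|^2\quad\text{in probability}. \tag{15}$$

#### A.3.1. Overfitting

Let $s\supsetneq s_0$ and $h=g_s-g_{s_0}$, so that $\|h\|^2=\Delta_s$. With $Z=e_{s_0}+e_s$ we have

$$\|e_{s_0}\|_n^2-\|e_s\|_n^2=\langle h,Z\rangle_n,\qquad\langle h,Z\rangle=\Delta_s .$$

Expand $h$ in an orthonormal basis $\psi$ of $\mathbb G_s$. By (9), lemma 2 and (11),

$$\mathrm{var}\big(\langle h,Z\rangle_n\big)\le\Delta_s\,n^{-1}V_n(Z\psi)=\Delta_s\,o(\lambda_n).$$

Together with lemma 6, this yields $\mathrm{MSE}_{s_0}-\mathrm{MSE}_s=\Delta_s+o_P(\lambda_n+\Delta_s)$. Both mean-squared errors tend to $\sigma^2>0$ by (15). Hence

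$$\log(\mathrm{MSE}_{s_0})-\log(\mathrm{MSE}_s)=\{1+o_P(1)\}(\mathrm{MSE}_{s_0}-\mathrm{MSE}_s)/\sigma^2,$$

which proves (4).

The penalty term in (4) is $\asymp\lambda_n$. Suppose that $R_n\le1-\delta$ for a fixed $\delta>0$. Then the remainder is $o_P(\lambda_n)$, and the first two terms sum to at least $\delta$ times the penalty. So $\mathrm{BIC}_s>\mathrm{BIC}_{s_0}$ for all $s\supsetneq s_0$ with probability tending to 1.

Suppose instead that $R_n\ge1+\delta$, and take an $s$ that attains $R_n$; there are only finitely many possibilities. Then $\lambda_n\lesssim\Delta_s$, and (4) is at most $-\delta\Delta_s/\{(1+\delta)\sigma^2\}+o_P(\Delta_s)$. This proves part (ii).

#### A.3.2. Underfitting

If $s\not\supset s_0$, then $\mu\notin\mathbb H_s$ and $\|\mu-\mu_s\|>0$. All penalties tend to 0, so by (15)

$$\mathrm{BIC}_s-\mathrm{BIC}_{s_0}\to\log(1+\|\mu-\mu_s\|^2/\sigma^2)>0$$

in probability. Thus $P(\hat s\supset s_0)\to1$, and with Section A.3.1 this proves part (i). ∎

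### A.4. Proofs of theorem 2 and corollary 1

Define

$$\kappa_n=\max_{i\ne k}\ \sup\{\|\Gamma_if-\Pi_i\Gamma_if\|:f\in\mathbb H_{\{k\}},\ \|f\|\le1\},$$

with $\kappa_n=0$ if $d=1$. The operator (10) has a bounded kernel and is therefore compact. The projections $\Pi_i$ converge to the identity pointwise on $\mathbb H_{\{i\}}$, and hence uniformly on compact sets. So $\kappa_n\to0$.

If $p$ is $\beta$-smooth with $\beta>0$, the kernel is $\beta$-smooth in $x_i$ uniformly in $x_k$. Then $\Gamma_if$ has Hölder norm $\lesssim\|f\|$, and $\kappa_n\lesssim J^{-\beta}$.

Let $w=\mu-g_{s_0}$, which lies in $\mathbb H_{s_0}$ and is orthogonal to $\mathbb G_{s_0}$. Write $h=\Pi_sw=c+\sum_{k\in s}h_k$ as in (2), and put $h'=\sum_{k\in s\setminus s_0}h_k$. Let $f=c'+\sum_{i\in s_0}f_i$ be the projection of $h'$ on $\mathbb H_{s_0}$, also written as in (2). By (2), all the $\|h_k\|$ and $\|f_i\|$ are $\lesssim\|h\|$. Moreover

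$$\|h\|^2=\langle w,h\rangle=\langle w,h'\rangle=\langle w,f\rangle=\langle w,f-\Pi_{s_0}f\rangle\le\rho_n\|f-\Pi_{s_0}f\| .$$

For $i\in s_0$ we have $\Gamma_i(h'-f)=0$, that is,

$$f_i=\sum_{k\in s\setminus s_0}\Gamma_ih_k-\sum_{k\in s_0\setminus\{i\}}\Gamma_if_k-c' .$$

Hence $\|f_i-\Pi_if_i\|\lesssim\kappa_n\|h\|$, and so $\|f-\Pi_{s_0}f\|\lesssim\kappa_n\|h\|$. It follows that $\Delta_s=\|h\|^2\lesssim\kappa_n^2\rho_n^2$.

Under the smoothness conditions $\rho_n\lesssim J^{-r}$. Thus $R_n\lesssim n/\{J^{2r+2\beta+1}\log(n)\}$, which tends to 0 under (5). Theorem 1 completes the proof of theorem 2. ∎

For corollary 1, let $f_\xi$ be the innovation density. Conditioning on the series before time $t-d$ shows that

$$p(x)=E\prod_{j=1}^df_\xi\Big\{x_j-\sum_{i\le d-j}m_i(x_{j+i})-\sum_{i>d-j}m_i(Z_{t-j-i})\Big\}.$$

Each argument of $f_\xi$ is an $r$-smooth function on $\mathcal C$ plus a random shift that is free of $x$. The product is thus $r$-smooth with a non-random bound on its Hölder norm, and so $p$ is $r$-smooth. Being continuous and positive, $p$ is bounded away from 0 on $\mathcal C$. Finally, $\sigma^2=\mathrm{var}(\xi_t)P(\mathcal C)>0$, so theorem 2 applies with $\beta=r$. ∎

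### A.5. Proof of theorem 3

As in the counterexamples to the central limit theorem of Doukhan *et al.* (1994), we let the process remain constant over stretches with heavy-tailed lengths.

#### A.5.1. The process

Let $L_j$, $U_j$ and $\xi_j$, $j\in\mathbb Z$, be independent. Here $U_j$ is uniform on $[0,1]$, $\xi_j$ is a symmetric random sign, and

$$P(L_j=k)=c_0k^{-a-2},\qquad k\ge k_0,$$

where the integer $k_0\ge2$ will be chosen later and $c_0$ is the normalizing constant. Call $S_j=\{j,\dots,j+L_j-1\}$ a *run*. Each time $t$ lies in at least one run, and in finitely many because $E(L_0)<\infty$. Let $j(t)$ index the longest of these, with ties going to the smallest index. Put

$$X_t=U_{j(t)},\qquad Y_t=\xi_{j(t)}L_{j(t)}^{(a-1)/2}.$$

This process is stationary, $X_t$ is uniform and independent of $Y_t$, and $\mu=0$. Summing over the runs that cover time 0 gives

$$P(L_{j(0)}\ge k)\le E\{L_01(L_0\ge k)\}=O(k^{-a}),\qquad\sigma^2\le E(L_0^a)\le\frac{c_0}{k_0-1}. \tag{16}$$

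The bound on $Q_Y$ follows from the first of these.

The observations up to time 0 depend only on the variables with $j\le0$. Those from time $k$ onwards agree with a function of the variables with $j\ge1$, unless some run with $j\le0$ reaches $k$. That event has probability at most $\sum_{i\ge k}P(L_0>i)=O(k^{-a})$. Hence $\alpha(k)=O(k^{-a})$.

#### A.5.2. The reduction in the residual sum of squares

Below, $c_1$, $c_2$ and $c_3$ are positive constants that do not depend on $k_0$. Let $M=\min(J,n/J)^{1/(a+1)}$, so that $\log(M)\asymp\log(n)$. Let $\mathcal S$ be the set of $j$ with $1\le j\le n-M$ and $L_j\le M$ such that no other run of length at least $L_j$ meets $S_j$. For $j\in\mathcal S$ we have $j(t)=j$ throughout $S_j$. Put $w_j=L_j^{a+1}$ and $W=\sum_{j\in\mathcal S}w_j$.

Without the last requirement in the definition of $\mathcal S$, the sum would have mean asymptotic to $c_0n\log(M)$ and variance at most $M^{a+1}$ times its mean. A run of length $k$ meets another that is at least as long with probability at most $\sum_{l\ge k}(l+k)P(L_0=l)=O(k^{-a})$. The omitted terms thus have expected sum $O(n)$, and

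$$W=\{1+o_P(1)\}\,c_0n\log(M).$$

For a cell $I$, let $W_I$ be the sum of the $w_j$ with $j\in\mathcal S$ and $U_j\in I$. Given the run lengths, Chebyshev's inequality bounds the probability that $W_I<|I|W/2$ by $4M^{a+1}/(|I|W)\lesssim n/W=o_P(1)$. With probability tending to 1, therefore, $W_I\ge|I|W/2$ for at least three-quarters of the cells.

Let $n_I$ count the $t\in\{1,\dots,n\}$ for which $X_t$ lies in $I$ or within $q$ cells of it. Since $\sum_In_I\le(2q+1)n$, at least half of the cells have $n_I\le c_1n/J$.

Let $H$ and $H_0$ be the hat matrices of the spline fit and the constant fit. For $j\in\mathcal S$, let $y_j\in\mathbb R^n$ equal $L_j^{(a-1)/2}$ on $S_j$ and 0 elsewhere, and put $z_j=(H-H_0)y_j$. If $U_j\in I$, some $B$-spline has $B(U_j)\ge1/(q+1)$. Projecting $y_j$ on this $B$-spline alone shows that

$$|Hy_j|^2\ge\frac{w_j}{(q+1)^2n_I},\qquad\text{whereas}\quad|H_0y_j|^2=\frac{w_j}n .$$

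At least a quarter of the cells satisfy both of the preceding bounds. Summing over these, we find that, with probability tending to 1,

$$V:=\sum_{j\in\mathcal S}|z_j|^2\ge c_2c_0J\log(n). \tag{17}$$

Now condition on everything except the signs $\xi_j$, $j\in\mathcal S$. For a vector $z$ that is then fixed,

$$G:=n(\mathrm{MSE}_\emptyset-\mathrm{MSE}_{\{1\}})=\Big|z+\sum_{j\in\mathcal S}\xi_jz_j\Big|^2 .$$

The $y_j$ are orthogonal and $|y_j|^2=L_j^a\le J$. Hence $\sum_j(v\cdot z_j)^2\le J|v|^2$ for every vector $v$. So $G$ has conditional mean $|z|^2+V$ and conditional variance

$$4\sum_j(z\cdot z_j)^2+2\sum_{j\ne k}(z_j\cdot z_k)^2\le4J(|z|^2+V).$$

The conditional probability that $G<V/2$ is at most $16J/V$, which tends to 0 in probability by (17).

Finally, $\mathrm{MSE}_\emptyset\to\sigma^2$. By (16) and (17), with probability tending to 1,

$$\mathrm{BIC}_\emptyset-\mathrm{BIC}_{\{1\}}\ge\frac G{n\,\mathrm{MSE}_\emptyset}-c_3\lambda_n\ge\Big\{\frac{c_2(k_0-1)}3-c_3\Big\}\lambda_n .$$

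This is positive if $k_0$ is large enough. ∎

The same design shows that norm equivalence can fail under assumptions (a)–(c). Take $1<a<\gamma/(1-\gamma)$, replace the responses by independent random signs, and choose $\theta$ with $1-\gamma<\theta<1/(a+1)$. With probability tending to 1, the first run after time 0 of length at least $n^\theta$ lies within the sample and meets no other run as long. Some $B$-spline then has $\|B\|_n^2/\|B\|^2\gtrsim n^{\theta-1}J\to\infty$.

### A.6. Proof of theorem 4

In both examples $s_0=\{1\}$ and the first coordinate of $X$ is uniform. Let $\Pi$ be the projection on $\mathbb G_1$ under Lebesgue measure. Since $q\ge1$, the function $x_2$ belongs to $\mathbb G_{\{1,2\}}$, and its norm is at most 1. By (3),

$$\Delta_{\{1,2\}}^{1/2}\ge|\langle\mu-\Pi\mu,x_2\rangle|. \tag{18}$$

*Part (i).* Consider the bilinear forms $\Lambda_n(\psi,\varphi)=\lambda_n^{-1/2}\int_0^1(\psi-\Pi\psi)\varphi$ on the Banach spaces of $r$-smooth functions $\psi$ and $\beta$-smooth functions $\varphi$.

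Let $u\ne0$ be infinitely differentiable, compactly supported in $(0,1)$ and orthogonal to the polynomials of degree at most $q$. Let $u_n$ consist of a copy of $u$ on every cell, with the argument rescaled to fit the cell. Then $\Pi u_n=0$ and $\int u_n^2=\int u^2$, and the two Hölder norms of $u_n$ are $\lesssim J^r$ and $\lesssim J^\beta$. The norm of $\Lambda_n$ is therefore $\gtrsim\lambda_n^{-1/2}J^{-r-\beta}\to\infty$.

The uniform boundedness principle, applied in each argument in turn, gives fixed $\psi$ and $\varphi$ with $\limsup|\Lambda_n(\psi,\varphi)|=\infty$. Since $\Lambda_n(\psi,1)=0$, we may assume that $\int\varphi=0$ and $|\varphi|\le1$.

Let $X$ have density $1+\varphi(x_1)(x_2-\tfrac12)$, and let the response be $\psi$ of the first coordinate plus an independent random sign. The right-hand side of (18) equals $\lambda_n^{1/2}|\Lambda_n(\psi,\varphi)|/12$. Thus $\limsup R_n=\infty$, and part (ii) of theorem 1 applies.

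*Part (ii).* Let $\varphi(x)=x^{q+1}-1/(q+2)$, and give $Z_t$ the transition density $1+\varphi(x)\varphi(y)/2$. This density is symmetric and at least $\tfrac12$. The chain is therefore reversible with respect to the uniform law, and is geometrically mixing by Doeblin's condition. Its regression function is

$$\mu(x)=\tfrac12+c\,\varphi(x_1),\qquad c=\tfrac12\int_0^1y\,\varphi(y)\,dy>0 .$$

By reversibility, $E(Z_{t-2}\mid Z_{t-1})=E(Z_t\mid Z_{t-1})$, that is, $\Gamma_1x_2=\mu$. The right-hand side of (18) is thus $\langle\mu-\Pi\mu,\mu\rangle=\rho_n^2$.

On a cell $I$, the squared $L^2$-distance from $x^{q+1}$ to the polynomials of degree at most $q$ is a positive constant times $|I|^{2q+3}$. Hence $\rho_n^2\gtrsim J^{-2q-2}$ and $\Delta_{\{1,2\}}\gtrsim J^{-4q-4}$. Theorem 2 with $r=\beta=q+1$ gives the matching upper bound. Therefore

$$R_n\asymp\frac{n}{J^{4q+5}\log(n)},$$

and both conclusions follow from theorem 1. ∎
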